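# Asymptotically Optimal Memory for Entropy Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the entropy of a distribution on $n$ symbols is a basic statistical task, but it is not known how many memory states it requires, even with unlimited samples. For additive error $\varepsilon$ and failure probability $\delta$, the best known bounds, due to Berg, Ordentlich and Shayevitz, are $O(n\log^4 n/(\varepsilon^2\delta))$ and $\Omega(n+\log n/\varepsilon)$. We show that for every fixed $\varepsilon\le 1/100$ the answer is
$$\Theta\big(n+\log^2 n\cdot\log(1/\delta)\big).$$
We also prove a lower bound of $\Omega(\log^2 n\cdot\log(1/\delta)/\varepsilon^2)$. We match it for every fixed alphabet and, up to absolute constants, at high confidence when $\varepsilon\ge e^{-n}$. As a consequence, estimating mutual information on an $n\times m$ alphabet with fixed accuracy and confidence takes $\Theta(nm)$ states. Our estimators store no running averages. They use Poisson-sized batches of accept/reject tests to sample an output from a discrete Gaussian centered near the unknown value.

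## 1 Introduction

Let $X_1,X_2,\ldots$ be independent samples from an unknown distribution $p$ on $[n]$. We want to estimate
$$H(p)=\sum_{i=1}^n p_i\log(1/p_i).$$
The number of *samples* needed is known up to constants [1, 2]. When data are abundant, the scarce resource is instead *memory*. In the model of Hellman and Cover [3], an estimator is a machine with $S$ states. It starts in a fixed state $M_0$ and updates $M_t=f(M_{t-1},X_t)$ by a randomized, time-invariant rule. Each state $v$ carries an estimate $\hat H(v)$. The *memory complexity* $S^*(n,\varepsilon,\delta)$ is the least $S$ for which some machine satisfies
$$\limsup_{t\to\infty}\ \Pr\big(|\hat H(M_t)-H(p)|>\varepsilon\big)\le\delta\qquad\text{for all }p.\tag{1}$$
Knowing $S^*$ up to a constant factor means knowing the number of bits up to an additive constant.

Berg, Ordentlich and Shayevitz [4] posed the problem of characterizing $S^*$. They proved
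$$\Omega\Big(n+\frac{\log n}{\varepsilon}\Big)\le S^*\le O\Big(\frac{n\log^4 n}{\varepsilon^2\delta}\Big),$$
where the upper bound requires $\varepsilon$ to stay above a bias floor of at least $10^{-5}$. The two sides disagree in each of the three parameters.

We determine the dependence on each parameter. For fixed accuracy, which covers the range $10^{-5}<\varepsilon\le1/100$ with absolute constants, we determine the joint dependence on the other two. In summary:

- We give estimators with $\varepsilon^{-O(1)}(n+\log^2 n\log(1/\delta))$ states, and three variants with explicit dependence on $\varepsilon$. None has a bias floor (Section 3).
- We prove that every estimator needs $\Omega(n+\log^2 n\log(1/\delta)/\varepsilon^2)$ states. This is tight for fixed $\varepsilon$, for fixed $n$, and for small $\delta$ when $\varepsilon\ge e^{-n}$ (Section 4).
- We close the corresponding gap in the alphabet sizes for mutual information (Section 4).

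Our bounds do not match when $n$ and $1/\varepsilon$ both grow while $\delta$ stays fixed (Section 5).

## 2 Preliminaries and Limitations of Prior Estimators

Logarithms are natural. Throughout, $n\ge2$, $0<\varepsilon\le1/100$ and $0<\delta\le1/3$. We write
$$L=\log(1/\delta),\qquad \Lambda=1+\log(16n/\varepsilon^2)=\Theta(\log(n/\varepsilon)).$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A *routine* is a machine that, for every $p$, almost surely reaches an absorbing *terminal* state. It is an *$(\alpha,\delta)$-estimator* of a function $F$ if, for every $p$, the label of its terminal state is within $\alpha$ of $F(p)$ with probability at least $1-\delta$. An $(\varepsilon,\delta)$-estimator of $H$ satisfies (1).

A *coin* is a routine with two terminal states, heads and tails. Its *size* is its number of nonterminal states, and its *bias* is its probability of heads, a function of $p$.

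Routines can be chained by letting a terminal state discard one sample and move on. Running a routine with $s$ states while holding a register with $r$ possible values takes $rs$ states. This multiplication is the main cost we must control.

**Counter-based estimation.** The machine of [4] stores a sampled symbol, estimates its log-probability with two Morris counters, and averages the results with a bias estimator. All of these registers are held at once, so their sizes multiply. The counters also cause the bias floor.

**Streaming estimators** [5, 6, 7] minimize the number of samples given $O(\log(n/\varepsilon))$ bits. Such a guarantee fixes the number of states only up to a polynomial.

**Bias estimation** is the one-dimensional case. Samaniego's machine [8] has a binomial stationary law, and Leighton and Rivest [9] proved that its mean squared error $\Theta(1/S)$ is optimal. Our machines have a similar ladder shape, and our lower bound starts from their use of the Markov chain tree theorem.

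**Stable sketches.** Clifford and Cosma [10] observed that projecting $p$ onto a maximally skewed stable vector turns entropy into a location parameter. We use this identity in one construction, and a version with restricted jump sizes in two others.

## 3 PoissonLadder: Estimation Without Averaging

Suppose that
$$F(p)=\sum_e c_ef_e(p)\tag{2}$$
is a finite sum, where $c_e>0$ and $f_e$ is the bias of a coin of size $w_e\ge1$. Define its *weight* $W=\sum_ec_ew_e$ and its *size* $N=\sum_ew_e$.

If a coin of bias $f$ is flipped $\mathrm{Poisson}(\mu)$ times, all flips are heads with probability exactly $e^{-\mu(1-f)}$. Dughmi et al. [11] use this classical identity to sample exactly from exponential weights. We give each term its own Poisson count, with mean proportional to a bound on that term, as Zhang, Cooper and De Sa [12] do in exact minibatch Metropolis-Hastings. The result is a test that passes with probability proportional to $e^{\lambda F(p)}$. Algorithm 1 repeats this test along a ladder of possible outputs.

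> **Algorithm 1: PoissonLadder**
>
> **Given:** a sum (2) with values in $[F_0,F_0+D]$, accuracy $\alpha$, failure probability $\delta$.
>
> Set $\eta=\alpha/4$, $\lambda=L/\eta$, $J=\lceil D/\eta\rceil$ and $\ell_e=\lceil \mathrm e^2\lambda c_e+\log(2+2W/\eta)\rceil$.
>
> Set $\sigma_j=\kappa\,2^j\exp\big(\lambda j\sum_ec_e-\lambda jF_0-\lambda\eta j^2/2\big)$ for $0\le j\le J$, with $\kappa>0$ small enough that all $\sigma_j\le1/2$.
>
> Start at level $0$. At level $j$, do one of the following.
> - With probability $\sigma_j$, halt and output $y_j=F_0+j\eta$.
> - With probability $1/2$, if $j<J$, run the test. For each $e$ in turn, draw $B_e\sim\mathrm{Poisson}(\lambda c_e)$, and require that $B_e\le\ell_e$ and that $B_e$ flips of coin $e$ are all heads. Go to level $j+1$ if all requirements hold, and to level $0$ otherwise.
> - With the remaining probability, go to level $0$.

**Lemma 1.** *Algorithm 1 is an $(\alpha,\delta)$-estimator of $F$ with*
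$$O\Big(\Big(1+\frac D\alpha\Big)\Big(\frac{WL}{\alpha}+N\log\Big(2+\frac W\alpha\Big)\Big)\Big)$$
*states, of which $O(1+D/\alpha)$ are terminal.*

The proof is in Appendix A. The key feature is that $L/\alpha$ multiplies only the weight. The size, which will be about $n$, enters additively.

To apply the lemma, we split entropy by scale. For $0<a<b$, define the *band*
$$H[a,b]=\int_a^b\varphi(s)\frac{ds}{s}=\sum_ip_i\log\frac{p_i+1/a}{p_i+1/b},\qquad \varphi(s)=\sum_i\frac{p_i}{1+sp_i}\in[0,1].$$
Adjacent bands add, and $0\le H[a,b]\le\log(b/a)$. Moreover,
$$H[a,b]-\log(1/a)-H(p)=\sum_ip_i\log(1+ap_i)-\sum_ip_i\log\Big(1+\frac1{bp_i}\Big)\in[-n/b,\,a].$$
Hence, with $a_0=\varepsilon/4$ and $b_0=4n/\varepsilon$,
$$\big|H[a_0,b_0]-\log(1/a_0)-H(p)\big|\le\varepsilon/4,\qquad 1+\log(b_0/a_0)=\Lambda.\tag{3}$$

We have two estimators for a band. The first uses separate coins for each symbol and is cheap when $a$ is large. The second uses a sketch and is cheap when $b$ is small. In both, $R=1+\log(b/a)$ and $0<\eta\le1$.

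**Lemma 2.** *If $H[a,b]$ takes values in an interval of length $D$, it has an $(\eta,\delta)$-estimator with*
$$O\Big(\Big(1+\frac D\eta\Big)\Big(\frac{nL}{(1+a)\eta}+nR\log\frac{2R}{\eta}\log\frac{2n}{\eta}\Big)\Big)$$
*states, of which $O(1+D/\eta)$ are terminal.*

**Lemma 3.** *Let $q=\log(2+n/a)+\log(2R/\eta)$. For every $\Delta\ge\eta$, the band $H[a,b]$ has a $(\Delta,\delta)$-estimator with outputs in $[0,R]$ and*
$$O\Big(\frac1{\eta^2}\Big(1+\frac R\Delta\Big)\Big(\frac{RL}{\Delta}+\frac{(1+b)R^2q^2}{\eta^2}\Big)\Big)$$
*states.*

These are proved in Appendices B and C. Our main upper bound follows from Lemma 3.

**Theorem 1.** *There is an absolute constant $C$ such that $S^*(n,\varepsilon,\delta)\le\varepsilon^{-C}(n+L\log^2n)$.*

The proof (Appendix D) handles two expensive computations. The scales near $n$ cost about $n$ states, and the long band below them costs about $L\log^2n$. Storing either full answer while computing the other would lose an unbounded factor. We therefore estimate the long band first and keep it only *modulo 4*. We then alternate between the scales near $n$ and the missing leading digits of the long band. The dominant cost of each task falls faster than the register grows.

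When $\varepsilon$ is small, other choices of coins are better (Appendix E).

**Theorem 2.** *$S^*(n,\varepsilon,\delta)$ is bounded by each of the following:*
$$\text{(a)}\ \ O\Big(\frac{Ln\log n}{\varepsilon^2}+\frac{n\Lambda^4}{\varepsilon}\Big),$$
$$\text{(b)}\ \ O\Big(\frac{L\log n\,(\log n+\log\log(1/\varepsilon))}{\varepsilon^2}+\frac{n\Lambda^4}{\varepsilon^3}\Big),$$
$$\text{(c)}\ \ O\Big(\frac{n\Lambda^4}{\varepsilon}+L\Big(\frac\Lambda\varepsilon\Big)^7\Big).$$

Bound (a) is never worse than that of [4], up to a constant. Bound (c) shows that the product $n/\varepsilon^2$ is not necessary on large alphabets.

## 4 Optimality of the Estimators

We next bound the memory of every machine, including those that never halt.

**Theorem 3.** $S^*(n,\varepsilon,\delta)=\Omega\big(n+L\log^2n/\varepsilon^2\big)$.

The term $n$ is due to [4]. For the second term (Appendix F), we view the stationary law as a marginal of an exponential family whose statistic lies in $[0,S-1]$. The mean of this statistic must grow by $\Omega(L\log n/\varepsilon)$ across each of $\Omega(\log n/\varepsilon)$ entropy levels.

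Comparing Theorem 3 with Theorems 1, 2(a) and 2(b), respectively, gives three tight results.

**Corollary 1.**
1. *For fixed $\varepsilon$, uniformly in $n$ and $\delta$, we have $S^*=\Theta_\varepsilon(n+\log^2n\log(1/\delta))$.*
2. *For fixed $n$, uniformly in $\varepsilon$ and $\delta$, we have $S^*=\Theta_n(\log(1/\delta)/\varepsilon^2)$.*
3. *If $\varepsilon\ge e^{-n}$ and $\log(1/\delta)\ge n\Lambda^4/\varepsilon$, then $S^*=\Theta(\log^2n\log(1/\delta)/\varepsilon^2)$ with absolute constants.*

By the first part, $\log_2n+O(1)$ bits are necessary and sufficient at fixed accuracy and confidence. By the third, the best failure probability with $S$ states is $\exp(-\Theta(S\varepsilon^2/\log^2n))$ for large $S$, provided $\varepsilon\ge e^{-n}$.

For the mutual information of a pair on $[n]\times[m]$, with fixed accuracy and confidence, [4] gives an upper bound of $O(nm\log^6(nm))$. It also gives a lower bound of $\Omega(nm/(\log^3n\log^3m))$ when the alphabets are not too unbalanced. We close this gap as well (Appendix G).

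**Theorem 4.** *For fixed $\varepsilon$ and $\delta$, and all $n,m\ge2$, the memory complexity of estimating mutual information is $\Theta_{\varepsilon,\delta}(nm)$.*

## 5 Conclusion and Future Work

We have characterized the memory complexity of entropy estimation at fixed accuracy, on fixed alphabets, and at high confidence.

The joint dependence on $n$ and $\varepsilon$ at fixed $\delta$ remains open. Up to logarithmic factors, it lies between $n+\varepsilon^{-2}$ and $\min\{n\varepsilon^{-2},\,n\varepsilon^{-1}+\varepsilon^{-7}\}$.

The definition of $S^*$ charges neither for samples nor for the transition table. Our sketches are chosen by the probabilistic method, and our machines may take exponentially long to halt, whereas the machine of [4] uses polynomially many samples. It would be useful to attain the optimal number of states with a polynomial sample size.

## References

[1] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

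[2] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[3] M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.

[4] T. Berg, O. Ordentlich and O. Shayevitz. Memory complexity of estimating entropy and mutual information. arXiv:2406.06312.

[5] J. Acharya, S. Bhadane, P. Indyk and Z. Sun. Estimating entropy of distributions in constant space. *NeurIPS*, 2019.

[6] M. Aliakbarpour, A. McGregor, J. Nelson and E. Waingarten. Estimation of entropy in constant space with improved sample complexity. *NeurIPS*, 2022.

[7] Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352.

[8] F. Samaniego. Estimating a binomial parameter with finite memory. *IEEE Trans. Inf. Theory*, 1973.

[9] F. T. Leighton and R. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inf. Theory*, 1986.

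[10] P. Clifford and I. Cosma. A simple sketching algorithm for entropy estimation over streaming data. *AISTATS*, 2013.

[11] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

[12] R. Zhang, A. F. Cooper and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*, 2020.

[13] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[14] G. Samorodnitsky and M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] T. Berg, O. Ordentlich and O. Shayevitz. On the memory complexity of uniformity testing. *COLT*, 2022.

## A Proof of Lemma 1

**The test.** Put $\mu_e=\lambda c_e$. The requirement for coin $e$ holds with probability
$$\sum_{l\le\ell_e}\mathrm e^{-\mu_e}\frac{(\mu_ef_e)^l}{l!}=\mathrm e^{-\mu_e(1-f_e)}(1-r_e),\qquad r_e=\Pr(\mathrm{Poisson}(\mu_ef_e)>\ell_e).$$
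Since $\ell_e\ge \mathrm e^2\mu_e$,
$$r_e\le\frac{\mu_e^{\ell_e+1}}{(\ell_e+1)!}\le\mu_e\Big(\frac{\mathrm e\mu_e}{\ell_e}\Big)^{\ell_e}\le\mu_e\mathrm e^{-\ell_e}\le\frac12 .$$
Using $\sum_ec_e\le W$, we get
$$-\sum_e\log(1-r_e)\le\frac{2\lambda W}{2+2W/\eta}\le\lambda\eta.$$
So the test passes with probability $A=\exp(\lambda(\tilde F-\sum_ec_e))$ for some $\tilde F\in[F(p)-\eta,F(p)]$.

**The output law.** Successive excursions from level $0$ are independent and identically distributed. Each outputs $y_j$ with probability $(A/2)^j\sigma_j>0$. The machine therefore halts almost surely, and
$$\Pr(\text{output }y_j)\propto\exp\Big(\lambda j(\tilde F-F_0)-\frac{\lambda\eta j^2}2\Big)\propto\exp\Big(-\frac L2\Big(\frac{y_j-\tilde F}\eta\Big)^2\Big).$$
Some $y_j$ is within $\eta$ of $\tilde F$. Any output with error greater than $\alpha=4\eta$ is more than $3\eta$ from $\tilde F$. The failure probability is thus at most
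$$2\sum_{l\ge3}\mathrm e^{-L(l^2-1)/2}\le3\delta^4\le\delta.$$

**Counting states.** During a test, the machine stores the level, the index $e$, the number of remaining flips, and the state of the coin. If $B_e>\ell_e$, it fails immediately. Each level therefore uses
$$O\Big(\sum_e\ell_ew_e\Big)=O\big(\lambda W+N\log(2+W/\alpha)\big)$$
states, and there are $J+1$ levels. ∎

## B Proof of Lemma 2

**Quadrature.** We have $H[a,b]=\int_{\log a}^{\log b}\varphi(e^u)\,du$. Split the range into at most $R$ intervals of length at most $1$. On each, use the $r$-point Gauss–Legendre rule, which has positive weights and is exact for polynomials of degree below $2r$.

If $|\operatorname{Im}u|\le\pi/2$, then $\operatorname{Re}e^u\ge0$. So $\varphi(e^u)$ is analytic on this strip and bounded there by $1$. By Cauchy's estimate, its Taylor polynomial of degree $2r-1$ about the midpoint of an interval has error at most $\sum_{l\ge2r}\pi^{-l}\le2\pi^{-2r}$ on that interval. The total quadrature error is therefore at most $4R\pi^{-2r}$.

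Taking $r=O(\log(2R/\eta))$ gives nodes $s_l$ and weights $\omega_l>0$, independent of $p$, such that
$$\Big|\sum_l\omega_l\varphi(s_l)-H[a,b]\Big|\le\eta/2.$$

**Coins.** Direct calculation gives
$$\varphi(s)=\frac1{1+s}+\frac{s}{(1+s)^2}\sum_if_{i,s}(p),\qquad f_{i,s}(p)=(1-p_i)\,\frac{p_i(1+s)}{1+sp_i}.$$
The function $f_{i,s}$ is the bias of the following coin of size two. The first state returns tails on symbol $i$, and otherwise moves to the second. The second returns heads on symbol $i$. On any other symbol it returns tails with probability $1/(1+s)$, and otherwise stays.

Up to a known constant, $\sum_l\omega_l\varphi(s_l)$ thus has the form (2), with $N=O(nR\log(2R/\eta))$. On each quadrature interval, $s/(1+s)^2$ varies by a factor of at most $e$. Hence
$$W=2n\sum_l\frac{\omega_ls_l}{(1+s_l)^2}\le2en\int_a^b\frac{ds}{(1+s)^2}\le\frac{2en}{1+a}.$$
Apply Lemma 1 with $\alpha=\eta/2$ and range length $D+\eta$. ∎

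## C Proof of Lemma 3

For $\xi\in[0,\infty)^n$, there is a coin of size one with bias
$$\frac{\langle\xi,p\rangle}{1+\langle\xi,p\rangle}.\tag{4}$$
On symbol $i$, it returns heads with probability $\kappa\xi_i$, returns tails with probability $\kappa$, and otherwise stays. Here $\kappa=1/(1+\max_i\xi_i)$.

Set
$$k=\lceil(32/\eta)^2\rceil,\qquad \tau=\frac{\eta}{1000R},\qquad \psi(y)=1-(1+y/k)^{-k}.$$
Run coin (4) for $\xi/k$ up to $k$ times, and return heads if any run does. This is a coin of size $k$ and bias $\psi(\langle\xi,p\rangle)$.

On $[0,\infty)$, the function $\psi$ is increasing and $1$-Lipschitz, with $\psi(0)=0$ and $1-\psi(y)\le1/(1+y)$. On $[0,1]$, we have $\psi'\ge(1+1/k)^{-k-1}\ge1/4$.

**A random coin that encodes the band.** Independently for each $i$, take a Poisson process of points $(s,x)\in[a,b]\times(0,\infty)$ with intensity $(Rs^2)^{-1}e^{-x}\,ds\,dx$. Let $\xi_i^\circ$ be the sum of the jumps $sx$. For $u>-1/b$,
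$$\log\mathbf Ee^{-u\xi_i^\circ}=-\frac1R\int_a^b\frac{u}{s(1+us)}\,ds.\tag{5}$$
Consequently, $\mathbf Ee^{-t\langle\xi^\circ,p\rangle}=\exp(-tH[ta,tb]/R)$ for $t>0$.

Let $T$ have the Gamma law with shape $k$ and mean $1$, so that $1-\psi(y)=\mathbf Ee^{-Ty}$. Since $0\le\varphi\le1$, we have $|H[ta,tb]-H[a,b]|\le|\log t|$. Also, $t|\log t|\le|t-1|+(t-1)^2$. It follows that
$$\big|\mathbf E\psi(\langle\xi^\circ,p\rangle)-\psi(H[a,b]/R)\big|\le\frac{\mathbf E[T|\log T|]}R\le\frac2{R\sqrt k}\le\frac\eta{16R}.\tag{6}$$

Obtain $\xi_i$ from $\xi_i^\circ$ by deleting the jumps smaller than $\tau a$. The expected number of jumps is at most $1/a$, so $\mathbf E(\xi_i^\circ-\xi_i)\le\tau$. Therefore
$$\big|\mathbf E\psi(\langle\xi,p\rangle)-\mathbf E\psi(\langle\xi^\circ,p\rangle)\big|\le\tau.\tag{7}$$

**Capping heavy symbols.** Let $\theta=1/(\tau^2a)$ and $\bar p_i=\min(p_i,\theta)$. Every nonzero $\xi_i$ is at least $\tau a$. So $\langle\xi,p\rangle$ and $\langle\xi,\bar p\rangle$ are either equal or both at least $1/\tau$. In either case,
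$$|\psi(\langle\xi,p\rangle)-\psi(\langle\xi,\bar p\rangle)|\le\tau.\tag{8}$$
The vector $\bar p$ belongs to $\mathcal X=\{x\in[0,\theta]^n:\sum_ix_i\le1\}$.

**One sketch for all distributions.** Set
$$B=1+b,\qquad q_0=\log(1+2n\theta)=O(q),\qquad N_0=\lceil Bq_0/\tau^2\rceil.$$
Draw independent copies $\xi^1,\ldots,\xi^{N_0}$ of $\xi$. Let $v=\sum_l\varsigma_l\xi^l$, where the $\varsigma_l$ are independent uniform signs. Since $\psi$ is $1$-Lipschitz and vanishes at zero, symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12] give
$$\mathbf E\sup_{x\in\mathcal X}\Big|\frac1{N_0}\sum_l\psi(\langle\xi^l,x\rangle)-\mathbf E\psi(\langle\xi,x\rangle)\Big|\le\frac4{N_0}\mathbf E\sup_{x\in\mathcal X}|\langle v,x\rangle|.\tag{9}$$

Let $\chi(z)=\log\mathbf Ee^{z\xi_i^\circ}$ and $\mu=\tau/(2B)$. By (5), $\chi(\mu)\le1$, $\chi'(\mu)\le4$ and $\chi''(\mu)\le16b$. Thus
$$\mathbf E\big[(\xi_i^\circ)^2e^{\mu\xi_i^\circ}\big]=e^{\chi(\mu)}\big(\chi''(\mu)+\chi'(\mu)^2\big)\le44B.$$
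As $\cosh z\le1+z^2e^z/2$ for $z\ge0$, we obtain $\mathbf E\cosh(\mu\xi_i)\le e^{22B\mu^2}$. Hence $\mathbf Ee^{\mu|v_i|}\le2e^{22N_0B\mu^2}$.

For $x\in\mathcal X$, convexity gives $e^{\mu|\langle v,x\rangle|}\le1+\theta\sum_ie^{\mu|v_i|}$. By Jensen's inequality,
$$\frac1{N_0}\mathbf E\sup_{x\in\mathcal X}|\langle v,x\rangle|\le\frac{q_0}{N_0\mu}+22B\mu\le13\tau.$$
Fix a realization for which the supremum on the left of (9) is at most $52\tau$. Define $F(p)=N_0^{-1}\sum_l\psi(\langle\xi^l,p\rangle)$. By (6), (7) and two uses of (8), for every $p$,
$$|F(p)-\psi(H[a,b]/R)|\le55\tau+\frac\eta{16R}\le\frac\eta{8R}.$$

**The estimator.** The sum $F$ has $W=k$, $N=kN_0$ and values in $[0,1]$. Apply Lemma 1 with $\alpha=\Delta/(8R)$. Clip the output to $[0,\psi(1)]$ and apply $R\psi^{-1}$, which only relabels the terminal states. Since $\psi'\ge1/4$ on $[0,1]$, the error on success is at most $4R(\alpha+\eta/(8R))\le\Delta$.

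The number of states is
$$O\big((1+R/\Delta)\,(kRL/\Delta+kN_0q)\big),$$
which is the claimed bound. ∎

## D Proof of Theorem 1

In this proof, $\lesssim$ hides a factor $\varepsilon^{-O(1)}$. An estimator also works on any smaller alphabet. After enlarging $n$ to an absolute constant if necessary, we may therefore assume $\Lambda\ge60$.

**The bands.** Let $K$ be the least integer with $2^K\ge1+6\log\Lambda$. Then $2^K<2+12\log\Lambda<\Lambda$. Put $b_k=b_0\exp(1-2^k)$ for $1\le k\le K$, so that $a_0<b_K\le b_0/\Lambda^6$. Write
$$H[a_0,b_0]=V+\sum_{k=1}^KT_k,\qquad V=H[a_0,b_K],\qquad T_k=H[b_k,b_{k-1}].$$

**The machine.** Let $g=1/\lceil8/\varepsilon\rceil$ and $Q_k=4\cdot8^k$. All estimates below come from Lemma 3.

First, estimate $V$ with accuracy $\varepsilon/8$ and failure probability $\delta/2$. Round the result down to a multiple $\hat V$ of $g$. Store only $\hat V\bmod Q_0$, together with a running sum $U=0$. Then, for $k=1,\ldots,K$:

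1. Estimate $T_k$ with accuracy $\varepsilon2^{-k}/8$ and failure probability $\delta2^{-k}/4$. Round down to a multiple of $g2^{-k}$, and add the result to $U$.
2. Estimate $V$ with accuracy $Q_{k-1}/4=8^{k-1}$ and failure probability $\delta2^{-k}/4$. Among the numbers with the stored residue modulo $Q_{k-1}$, take one nearest to this estimate. Store its residue modulo $Q_k$.

In the last round, output the number found in step 2, plus $U$, minus $\log(1/a_0)$.

**Correctness.** With probability at least $1-\delta$, all estimates succeed. Then $|\hat V-V|\le\varepsilon/4$. Each estimate in step 2 is within $Q_{k-1}/4+\varepsilon/4<Q_{k-1}/2$ of $\hat V$. By induction, the number found there is always $\hat V$.

The final $U$ differs from $\sum_kT_k$ by at most $\sum_k\varepsilon2^{-k}/4\le\varepsilon/4$. With (3), the total error is at most $3\varepsilon/4$.

**Counting states.** In round $k$, the sum $U$ is a multiple of $g2^{-k}$ in $[0,2^{k+1}]$. The stored residue has $O(8^k/\varepsilon)$ possible values. So the register has $O(32^k/\varepsilon^2)$ values. The logarithm of each inverse failure probability in this round is $O(kL)$.

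For step 1, use Lemma 3 with $\eta=\Delta=\varepsilon2^{-k}/8$. Here $R\le2^k$ and $q\lesssim2^k$. Including the register, the total cost of these steps is
$$\lesssim\sum_{k=1}^K2^{O(k)}\big(L+n\exp(-2^{k-1})\big)\lesssim L(\log\Lambda)^{O(1)}+n\lesssim L\Lambda^2+n.$$

For $V$, use Lemma 3 with $\eta=\varepsilon/8$. Here $R\le\Lambda$ and $q=O(\Lambda)$. An estimate with accuracy $\Delta\ge\eta$ and failure probability $e^{-L'}$ costs
$$\lesssim\frac{L'\Lambda^2}{\Delta^2}+\frac{L'\Lambda}{\Delta}+\Lambda^5+\frac n\Lambda .$$
The initial estimate thus costs $\lesssim L\Lambda^2+n$. Including the register, all executions of step 2 together cost
$$\lesssim\sum_{k=1}^K\Big(k2^{-k}L\Lambda^2+k4^kL\Lambda+32^k\Big(\Lambda^5+\frac n\Lambda\Big)\Big)\lesssim L\Lambda^2+n.$$
The last inequality uses $2^K=O(\log\Lambda)$ and $\Lambda^6\lesssim n$. Finally, $\Lambda^2\lesssim\log^2n$. ∎

## E Proof of Theorem 2

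**Part (a).** By (3), $H[a_0,b_0]$ takes values in an interval of length $\log n+\varepsilon/2$. Apply Lemma 2 with $\eta=\varepsilon/2$ and $R=\Lambda$.

**Part (b).** We use two standard facts.

- There is a maximally skewed $1$-stable variable $Z$, with support $\mathbb R$, such that $\mathbf Ee^{-uZ}=u^u$ for all $u>0$ [14, Section 1.2].
- For $N$ independent points from any law on $\mathbb R^n$, the largest difference between the empirical and true probabilities of a halfspace has expectation $O(\sqrt{n/N})$ [15, Theorem 8.3.23].

Let $z\in\mathbb R^n$ have independent coordinates distributed as $Z$. Then $\mathbf Ee^{-u\langle z,p\rangle}=u^ue^{-uH(p)}$. So, as in [10], $\langle z,p\rangle$ has the law of $Z+H(p)$. Markov's inequality with $u=e^{A-1}$ gives
$$\Pr(Z<-A)\le\exp(-e^{A-1}).$$

Take $A=\log n+\log\log(1/\varepsilon)+C_0$, with an absolute constant $C_0\ge1$ chosen below. Define
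$$\gamma(y)=\frac{(y+A)_+}{A+(y+A)_+},\qquad G(h)=\mathbf E\gamma(Z+h).$$
The function $\gamma$ is nondecreasing, takes values in $[0,1]$, and is $(1/A)$-Lipschitz. Its derivative is at least $1/(16A)$ on $[0,1+\log n]$. Hence the slope of $G$ on $[0,\log n]$ lies between $c_0/A$ and $1/A$, where $c_0=\Pr(0\le Z\le1)/16>0$.

Set $\alpha=c_0\varepsilon/(2A)$. Draw $N=\lceil C_1n/\alpha^2\rceil$ independent copies $z^l$ of $z$, and put
$$F(p)=\frac1N\sum_l\gamma(\langle z^l,p\rangle).$$
The function $\gamma$ is a mixture of indicators of half-lines. So for a large absolute constant $C_1$, with probability at least $3/4$,
$$\sup_p|F(p)-G(H(p))|\le\alpha.$$
Next, $e^{A-1}=e^{C_0-1}n\log(1/\varepsilon)$, while $\log(4nN)=O(\log(nA/\varepsilon))$. For $C_0$ large enough, all $nN$ coordinates are therefore at least $-A$ with probability at least $3/4$. Fix a realization with both properties.

Now $\gamma(\langle z^l,p\rangle)$ is the bias of coin (4) with $\xi_i=(z_i^l+A)/A\ge0$. Thus $F$ has weight $1$, size $N$, and range length at most $(\log n)/A+2\alpha$. Apply Lemma 1 with accuracy $\alpha$, clip to $G([0,\log n])$, and invert $G$. The error on success is at most $2\alpha A/c_0=\varepsilon$. The number of states is
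$$O\Big(\frac{\log n}{\varepsilon}\Big(\frac{AL}{\varepsilon}+\frac{nA^2}{\varepsilon^2}\log\frac A\varepsilon\Big)\Big),$$
which proves (b).

**Part (c).** Let $b=\max\{1,\,n(\varepsilon/\Lambda)^5\}$, so that $a_0<b<b_0$. We estimate two bands, each with accuracy $\eta=\varepsilon/4$ and failure probability $\delta/2$.

By Lemma 2, estimating $H[b,b_0]$ takes $O(n\Lambda^4/\varepsilon+L(\Lambda/\varepsilon)^7)$ states. Store the result, which has $O(\Lambda/\varepsilon)$ possible values. Then estimate $H[a_0,b]$ by Lemma 3. Including the register, this takes
$$O\big(L\Lambda^3/\varepsilon^5+(1+b)(\Lambda/\varepsilon)^6\big)=O\big(L(\Lambda/\varepsilon)^7+n\Lambda/\varepsilon\big)$$
states. Add the two results and use (3). ∎

## F Proof of Theorem 3

**Restarting the machine.** We use only distributions with full support, so the set of reachable states does not depend on $p$. Discard the other states.

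For $\zeta\in(0,1)$, modify the machine to return to $M_0$ with probability $\zeta$ at each step. The new chain is irreducible. Its transition matrix has the form $\sum_ip_iP_i^\zeta$ with stochastic matrices $P_i^\zeta$, and its stationary law is
$$\pi_p^\zeta=\zeta\sum_{t\ge0}(1-\zeta)^t\,\mathrm{Law}(M_t).$$
Let $E_p$ be the set of states whose estimates are correct for $p$. By (1),
$$\liminf_{\zeta\to0}\pi_p^\zeta(E_p)\ge1-\delta.\tag{10}$$

We use the Markov chain tree theorem [9]. It states that the stationary probability of $v$ is proportional to the sum, over spanning trees directed toward $v$, of the product of the $S-1$ transition probabilities on the tree.

**The confidence term.** Consider
$$p_\theta=\Big(1-\theta,\frac\theta{n-1},\ldots,\frac\theta{n-1}\Big),\qquad \theta\in[1/8,1/4].$$
On this interval,
$$\frac{d}{d\theta}H(p_\theta)=\log\frac{(n-1)(1-\theta)}{\theta}\ge\ell:=\log(3(n-1))\ge\max(1,\log n).$$
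Take $\theta_j=1/8+3\varepsilon j/\ell$ for $0\le j\le J$, where $J=\lfloor\ell/(24\varepsilon)\rfloor\ge\ell/(48\varepsilon)$. The entropies at these points differ by at least $3\varepsilon$, so their sets $E_j$ of correct states are disjoint. By (10), we can fix $\zeta$ so that $\pi^\zeta_{p_{\theta_j}}(E_j)\ge1-\delta'$ for all $j$, where $\delta'=1.2\delta\le0.4$.

Every transition probability is a nonnegative combination of $\theta$ and $1-\theta$. The tree theorem therefore gives coefficients $a_{v,k}\ge0$ such that
$$\pi^\zeta_{p_\theta}(v)\propto\sum_{k=0}^{S-1}a_{v,k}e^{ku},\qquad u=\log\frac\theta{1-\theta}.$$
This is the $v$-marginal of the joint law $\nu_u(v,k)\propto a_{v,k}e^{ku}$. Let $\bar k(u)\in[0,S-1]$ be the mean of $k$ under $\nu_u$, and let $u_j$ correspond to $\theta_j$. Then
$$(u_{j+1}-u_j)\big(\bar k(u_{j+1})-\bar k(u_j)\big)=\mathrm{KL}(\nu_{u_j}\|\nu_{u_{j+1}})+\mathrm{KL}(\nu_{u_{j+1}}\|\nu_{u_j}).$$
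The event $v\in E_j$ has probability at least $1-\delta'$ under $\nu_{u_j}$ and at most $\delta'$ under $\nu_{u_{j+1}}$. By data processing, the right side is at least
$$2(1-2\delta')\log\frac{1-\delta'}{\delta'}\ge0.4\log\frac1{2\delta}\ge\frac{2L}{15}.$$
Also, $u_{j+1}-u_j\le28\varepsilon/\ell$. Summing over $j$ yields
$$S-1\ge J\cdot\frac{2L}{15}\cdot\frac{\ell}{28\varepsilon}\ge\frac{L\log^2n}{10080\,\varepsilon^2}.$$

**The alphabet term.** We use the kernel argument of [16], in a form that also applies to mutual information.

**Lemma 4.** *Let $\mathcal V$ be a $d$-dimensional affine subspace of $\{p\in\mathbb R^n:\sum_ip_i=1\}$ containing the uniform law $\mathbf u$. Suppose an $S$-state machine estimates a functional $\Phi$ in the sense of (1). Then some distribution $p\in\mathcal V$ satisfies*
$$|\Phi(p)-\Phi(\mathbf u)|\le2\varepsilon\qquad\text{and}\qquad\mathrm{KL}(p\|\mathbf u)\ge0.3\,(d-S)/n.$$

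*Proof.* For each $\zeta$, consider the points $p\in\mathcal V$ that satisfy $|np_i-1|\le0.9$ for all $i$ and under which $\pi_{\mathbf u}^\zeta$ is stationary. They form a compact polytope containing $\mathbf u$. Stationarity imposes at most $S$ linear equations. So a vertex $p^\zeta$ has $np_i^\zeta\in\{0.1,1.9\}$ for at least $d-S$ indices.

Along a sequence $\zeta\to0$, these vertices converge to some $p\in\mathcal V$ with the same property. The function $x\log x-x+1$ is nonnegative and exceeds $0.3$ at $0.1$ and $1.9$. Averaging it over $x=np_i$ proves the bound on the divergence.

Let $\rho_\zeta=\max_i\max(p_i/p_i^\zeta,\,p_i^\zeta/p_i)$, which tends to $1$. By the tree theorem, $\pi_p^\zeta$ and $\pi^\zeta_{p^\zeta}=\pi^\zeta_{\mathbf u}$ agree coordinatewise within a factor $\rho_\zeta^{2S}$. Since $\delta<1/2$, (10) forces $E_p$ and $E_{\mathbf u}$ to intersect. Hence $|\Phi(p)-\Phi(\mathbf u)|\le2\varepsilon$. ∎

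Apply the lemma with $\Phi=H$ and $d=n-1$. If $S\le n/4$, then $d-S\ge n/4$. This gives $H(\mathbf u)-H(p)=\mathrm{KL}(p\|\mathbf u)\ge0.075>2\varepsilon$, a contradiction. Thus $S>n/4$, which completes the proof of Theorem 3. ∎

## G Proof of Theorem 4

Let the samples be pairs $(X,Y)\in[n]\times[m]$, and assume $n\ge m$.

**Lower bound.** Apply Lemma 4 on the alphabet of size $nm$, with $\mathcal V$ defined by requiring both marginals to be uniform. Its dimension is $(n-1)(m-1)\ge nm/4$. On $\mathcal V$, mutual information equals $\mathrm{KL}(p\|\mathbf u)$. If $S\le nm/8$, the lemma gives $0.3/8\le2\varepsilon$, which is false.

**Upper bound.** We use $I(X;Y)=H(Y)-H(Y\mid X)$. Each of the three entropies below is estimated by the routine of Theorem 1, with accuracy $\varepsilon/6$ and failure probability $\delta/3$. Each result is rounded to a multiple of $1/\lceil6/\varepsilon\rceil$.

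1. Estimate $H(X,Y)$, and store the result modulo $\lceil\log m\rceil+2$.
2. Estimate $H(X)$. On success, the difference of the two estimates is within $2\varepsilon/3$ of $H(Y\mid X)\in[0,\log m]$. Its residue therefore determines it. Store this difference.
3. Estimate $H(Y)$, and subtract the stored difference.

The total error is at most $\varepsilon$ with probability at least $1-\delta$. For fixed $\varepsilon$ and $\delta$, the three stages use $O_{\varepsilon,\delta}(nm)$, $O_{\varepsilon,\delta}(n\log m)$ and $O_{\varepsilon,\delta}(m\log m)$ states. Their sum is $O_{\varepsilon,\delta}(nm)$. ∎
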